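\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[The exact range of convergence of hypercube regression]{THE EXACT RANGE OF CONVERGENCE OF HYPERCUBE REGRESSION FOR OPTIMAL SWITCHING IN NONDEGENERATE KALMAN--BUCY MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

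\begin{abstract}
Li, Nystr\"om and Olofsson compute the value of an optimal switching problem under partial information by regression on hypercubes, along one set of simulated paths of the Kalman--Bucy mean and the observation. We determine exactly for which time steps $\delta\to0$, side lengths $\Delta\to0$ and numbers of paths $M$ the computed value converges for every problem with bounded smooth payoffs and switching costs depending only on time. We assume constant coefficients, and that the $D$-dimensional pair of mean and observation has a density, is sampled exactly and is not localized. Convergence holds if and only if
\[
\min\{M\Delta^D,\Delta^2/\delta\}\to0\quad\text{and}\quad M\Delta^D/(\delta+\omega(\Delta))\to\infty .
\]
Here $\omega(\Delta)$ is $\Delta^{4/3}$, $\Delta^2\log(1/\Delta)$ or $\Delta^2$ according as the observation has one, two or at least three components. In particular, almost all hypercubes may be empty, and adding paths can destroy convergence. When either condition fails, we construct a problem whose bias does not tend to zero.
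\end{abstract}

\maketitle

\section{Introduction}
\noindent
In an optimal switching problem a manager runs a facility in one of finitely many modes, collects a payoff that depends on the mode and on a diffusion, and pays for every change of mode. Such problems are often solved by regression Monte Carlo. One simulates $M$ paths on a time grid of step $\delta$ and replaces each conditional expectation in the dynamic programming equation by a regression. In the simplest version, the regression is an average over the paths lying in the same hypercube of side $\Delta$. The usual error analysis requires each of these averages to be accurate, and so it requires very small hypercubes with very many paths in each. In this paper we ask how much of this is necessary.

\subsection{Hypercube regression under partial information}
Li, Nystr\"om and Olofsson \cite{LNO15} consider a manager who does not see the $N_1$-dimensional signal $X$, but only an $N_2$-dimensional observation $Y$. In the Kalman--Bucy setting they regress on the pair $(m,Y)$, where $m$ is the conditional mean of $X$. This pair has dimension $D=N_1+N_2$. Apart from the errors of time discretization and localization, their Theorem 6.1 bounds the $L^2$ error by a multiple of
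\[
\frac\Delta\delta+\frac1{\delta\sqrt{Mp_{min}}}+\frac1{\delta Mp_{min}},
\]
where $p_{min}$ is the smallest probability of a hypercube. Since $p_{min}=O(\Delta^D)$, this bound can tend to zero only if
\begin{equation}\label{old}
\Delta/\delta\to0\quad\text{and}\quad\delta^2M\Delta^D\to\infty .
\end{equation}
The quantity $\lambda:=M\Delta^D$ is the order of the expected number of paths in a typical hypercube.

Partial information gives the regression variable a special structure: it has $D$ components but is driven by only $N_2<D$ Brownian motions. This plays no role in \eqref{old}, but it enters the true conditions for convergence.

\subsection{Contribution of the paper}
Put
\begin{equation}\label{omega}
\omega(\Delta)=\begin{cases}\Delta^{4/3},&N_2=1,\\ \Delta^2\log(1/\Delta),&N_2=2,\\ \Delta^2,&N_2\ge3.\end{cases}
\end{equation}
We consider models with constant coefficients in which $(m_T,Y_T)$ has a density, and we run the scheme on exact samples of $(m,Y)$ without localization. As in \cite[Theorem 6.1]{LNO15}, payoffs are bounded and smooth and switching costs depend only on time. Our main result, Theorem \ref{main}, states that as $\delta,\Delta\to0$ the computed value converges for every such problem if and only if
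\begin{gather}
\min\{\lambda,\ \Delta^2/\delta\}\to0,\tag{A}\label{A}\\
\frac{\lambda}{\delta+\omega(\Delta)}\to\infty.\tag{B}\label{B}
\end{gather}

This has three consequences. Firstly, when $\Delta/\delta\to0$, the requirement $\lambda\gg\delta^{-2}$ in \eqref{old} can be relaxed to $\lambda\gg\delta$, and no further. The scheme can therefore converge although a typical path is alone in its hypercube at a typical date, so that no single regression is accurate. Secondly, $\Delta$ may be much larger than $\sqrt\delta$, but only if few paths are used. Thirdly, for a scalar observation the degeneracy of $(m,Y)$ forces $M\gg\Delta^{4/3-D}$, however small $\delta$ is.

We now describe the closest earlier work. Bounds of the type leading to \eqref{old} originate in \cite{ACLP12}, and they were recently extended to regime-dependent dynamics in \cite{LM26}. Time discretization and quantization of switching problems are studied in \cite{GKP12}, and one-step bounds for nearest-neighbour regression are given in \cite{AAO25}. For quantization schemes for backward stochastic differential equations, with exact transition probabilities, Pag\`es and Sagna \cite{PS18} showed that the squared spatial errors add up over the dates. This corresponds to the sufficiency of $\Delta^2/\delta\to0$ when $M=\infty$. Glasserman and Yu \cite{GY04} found thresholds for the number of paths with polynomial bases and a fixed number of dates. We know of no earlier necessary and sufficient condition in all three parameters, and of no earlier convergence result for this scheme with $\lambda\to0$.

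Our proof views the scheme as exact dynamic programming for a random walk that moves between sample paths when they share a hypercube. For a fixed number of dates this is the idea behind the adapted empirical measure \cite{BBBW22}. Cheikhi and Russo \cite{CR23} showed, for a fixed finite Markov chain, that crossings of trajectories govern the variance of temporal difference estimates. We also borrow three techniques: the forward--backward martingale decomposition \cite{LZ88}, the comparison of two walks in one random environment \cite{BS02}, and a sorting argument from distributed averaging \cite{NOOT09}.

\subsection{Organization of the paper}
Section 2 contains the assumptions. Section 3 collects the properties of the filter that we need. Section 4 defines the scheme and the associated random walk. Theorem \ref{main} is stated and proved in Section 5. Section 6 treats the scalar model, and Section 7 is a summary.

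\section{Preliminaries and Assumptions}
\noindent
We fix a horizon $T>0$ and constant matrices $F,C,G$. The signal and the observation solve
\[
dX_t=FX_t\,dt+C\,dW_t,\qquad dY_t=GX_t\,dt+dU_t,\qquad t\ge0.
\]
Here $Y_0$ is deterministic, $X_0\sim\mathcal N(m_0,\theta_0)$, and $X_0$ and the standard Brownian motions $W,U$ are independent. We let $\F^Y$ be the filtration of $Y$ and put $m_t=\E[X_t|\F_t^Y]$. Throughout, $N_1,N_2\ge1$, and we assume that
\begin{equation}\label{H}
\text{the covariance matrix of $(m_T,Y_T)$ is nonsingular.}
\end{equation}
When $N_1=N_2=1$ this holds whenever $CG\neq0$, see Lemma \ref{lem:rank}.

An \emph{admissible problem} consists of modes $1,\dots,d$, payoffs $f_i\in C^{2,1}_b(\R^D\times[0,T])$ and costs $c_{i,j}\in C^1([0,T])$ such that, for some $\nu>0$,
\[
c_{i,i}=0,\qquad c_{i,j}\ge\nu\quad(i\ne j),\qquad c_{i,j}+c_{j,j'}\ge c_{i,j'} .
\]
A strategy is a piecewise constant $\F^Y$-adapted process $\mu$ with values in the set of modes. The value, starting in mode $i$, is
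\begin{equation}\label{value}
v_i=\sup_{\mu:\ \mu_{0-}=i}\E\Big[\int_0^Tf_{\mu_t}(X_t,Y_t,t)\,dt-\sum_{t\le T}c_{\mu_{t-},\mu_t}(t)\Big].
\end{equation}

All limits are taken along a sequence of parameters $(\delta,\Delta,M)$ with $\delta=T/N\to0$, $\Delta\to0$ and $M\ge1$. Estimates are asserted for small $\delta$ and $\Delta$. We write $t_k=k\delta$ and $k(r)=\lceil r/\delta\rceil$, and we call the $t_k$ \emph{dates}. The letters $c,K$ denote positive constants that may change from line to line and never depend on $\delta,\Delta,M$. The norm of $L^2(\P)$ is $\|\cdot\|$, a star denotes transposition, and $\|f\|_\infty=\max_i\sup|f_i|$. By the variance of a random vector we mean the trace of its covariance matrix.

\section{The filtering problem}

\subsection{Kalman--Bucy filter}
We recall the following from \cite[Chapter 6]{BC09}. Given $\F^Y_t$, the law of $X_t$ is $\mathcal N(m_t,\theta_t)$, where
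\begin{equation}\label{riccati}
\theta_t'=F\theta_t+\theta_tF^*-\theta_tG^*G\theta_t+CC^*.
\end{equation}
The innovation $dB_t=dY_t-Gm_t\,dt$ is an $\F^Y$-Brownian motion, and $Z=(m,Y)$ solves
\[
dZ_t=AZ_t\,dt+\sigma_t\,dB_t,\qquad A=\begin{pmatrix}F&0\\G&0\end{pmatrix},\qquad\sigma_t=\begin{pmatrix}\theta_tG^*\\ \mathrm{Id}\end{pmatrix}.
\]
We remove the drift by setting
\[
S_t=e^{-At}Z_t-Z_0=\int_0^t\rho_u\,dB_u,\qquad\rho_t=e^{-At}\sigma_t,\qquad\Gamma_t=\int_0^t\rho_u\rho_u^*\,du .
\]
Then $S$ has independent Gaussian increments, $S_t\sim\mathcal N(0,\Gamma_t)$, and $\rho_t$ never vanishes. We write $P_{k,n}g(x)=\E g(x+S_{t_n}-S_{t_k})$. In \eqref{value} the payoff may be replaced by
\[
\bar f_i(S_t,t):=\E[f_i(X_t,Y_t,t)|\F^Y_t].
\]
The function $\bar f_i$ is bounded and continuous, and it is Lipschitz in its first variable uniformly in $t\le T$.

Let $\Theta_t=(\mathrm{Id},-\theta_tG^*)$. The kernel of $\Theta_t$ is the range of $\sigma_t$, and \eqref{riccati} gives
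\begin{equation}\label{kappa}
\Theta_t(A\sigma_t-\sigma_t')=-\kappa_t,\qquad\text{where }\kappa_t:=(\theta_tF^*+CC^*)G^*.
\end{equation}

\begin{lemma}\label{lem:rank}
Under \eqref{H}, $\Gamma_t$ is nonsingular for every $t>0$, and $\kappa$ has finitely many zeros in $[0,T]$. If $N_1=N_2=1$ and $CG\ne0$, then \eqref{H} holds.
\end{lemma}
\begin{proof}
The functions $\theta$, $\rho$ and $\kappa$ are real analytic. If $\Gamma_tx=0$ for some $t>0$, then $x^*\rho\equiv0$, so $\Gamma_Tx=0$ and $x=0$. If $\kappa\equiv0$, then \eqref{kappa} gives $A\sigma-\sigma'=\sigma G\theta G^*$, that is, $\rho'=-\rho\,G\theta G^*$. The range of $\rho_t$ is then a fixed subspace of dimension $N_2<D$, contrary to \eqref{H}.

In the scalar case, $\kappa\equiv0$ would mean $F\theta\equiv-CC^*\neq0$. Then $\theta$ would be constant, whereas \eqref{riccati} would give $\theta'=-CC^*-G^2\theta^2<0$. Hence $\kappa_t\ne0$ for some $t\in(0,T)$. By \eqref{kappa}, $\rho_t$ and $\rho_t'$ then span $\R^2$, so $\Gamma_T$ is nonsingular.
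\end{proof}

\subsection{Small-time estimates and time reversal}
The increment $\Xi_{t,u}=Z_{t+u}-e^{Au}Z_t$ is independent of $\F^Y_t$. Define the nonincreasing functions
\[
\phi(u)=\min\{1,\Delta/\sqrt u\}^{N_2},\qquad
\bar\phi(u)=\begin{cases}\min\{\phi(u),\Delta^2/u^2\},&N_2=1,\\ \phi(u),&N_2\ge2,\end{cases}
\]
with $\phi(0)=1$. Direct integration, splitting at $u=\Delta^2$ and $u=\Delta^{2/3}$, gives
\begin{equation}\label{integrals}
\int_0^{\Delta^{2/3}}\phi(u)\,du\ge c\,\omega(\Delta),\qquad\int_0^1\bar\phi(u)\,du\le K\omega(\Delta).
\end{equation}

\begin{lemma}\label{lem:small}
(i) Let $J\subset[0,T]$ be a compact interval containing no zero of $\kappa$. There are $u_0\in(0,1]$ and $K$ such that $\P(\Xi_{t,u}\in Q)\le K\bar\phi(u)$ whenever $t,t+u\in J$, $0<u\le u_0$ and $Q$ is a hypercube of side $\Delta$.

(ii) For $t\le T$ and $0\le u\le\Delta^{2/3}$ we have $\P(|\Xi_{t,u}|\le K\Delta)\ge c\,\phi(u)$.
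\end{lemma}
\begin{proof}
The law of $\Xi_{t,u}$ is that of $\int_0^ue^{Ar}\sigma_{t+u-r}\,dB_r$. The $Y$-block of the integrand is $\mathrm{Id}+O(r)$, and by \eqref{kappa}
\[
\Theta_{t+u}e^{Ar}\sigma_{t+u-r}=-r\kappa_{t+u}+O(r^2).
\]
Let $\alpha$ be $u^{-1/2}$ times the $Y$-component of $\Xi_{t,u}$, and let $\beta=u^{-3/2}\Theta_{t+u}\Xi_{t,u}$. Uniformly in $t$, the covariance matrix of $(\alpha,\beta)$ is within $O(u)$ of that of $(B_1,-\kappa_{t+u}\int_0^1r\,dB_r)$.

For small $u$, the density of $\alpha$ is therefore bounded, which gives the bound $K\phi(u)$ in (i). If $N_2=1$, the covariance matrix of $(\alpha,\kappa_{t+u}\cdot\beta)$ has determinant $|\kappa_{t+u}|^4/12+O(u)$, so this pair also has a bounded density. The event $\Xi_{t,u}\in Q$ confines the pair to a rectangle of area $K\Delta^2/u^2$. This proves (i).

For (ii), write $\beta=H\alpha+\beta'$, where the matrix $H$ is bounded and $\beta'$ is a centred Gaussian vector, independent of $\alpha$, with bounded covariance. The event $\{|\alpha|\le\min(1,\Delta/\sqrt u),\ |\beta'|\le1\}$ has probability at least $c\,\phi(u)$. On it, $|\Xi_{t,u}|\le K(\Delta+u^{3/2})\le K\Delta$.
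\end{proof}

The next lemma is the Gaussian case of a standard fact on time reversal \cite{P86}.

\begin{lemma}\label{lem:reverse}
Fix $r>0$, and on $[r,T]$ let $d\hat B_t=dB_t-\rho_t^*\Gamma_t^{-1}S_t\,dt$. As $t$ decreases, $\hat B_T-\hat B_t$ is a Brownian motion for the filtration $\sigma(S_t;\,B_u-B_t,\ u\ge t)$.
\end{lemma}
\begin{proof}
The process is adapted and has the quadratic variation of $B$. For $t'<t$, the increment $\hat B_t-\hat B_{t'}$ is uncorrelated with the later increments of $B$. It is also uncorrelated with $S_t$, because $\E[S_uS_t^*]=\Gamma_u$ for $u\le t$ and hence
\[
\E[(\hat B_t-\hat B_{t'})S_t^*]=\int_{t'}^t(\rho_u^*-\rho_u^*\Gamma_u^{-1}\Gamma_u)\,du=0 .
\]
All these variables are jointly Gaussian, so the process is a martingale and L\'evy's theorem applies.
\end{proof}

\section{The numerical approximation scheme}

\subsection{Regression by sample means}
Let $(B^a,Z^a,S^a)$, $1\le a\le M$, be independent copies of $(B,Z,S)$, and let $\Z$ be the $\sigma$-algebra they generate. Partition $\R^D$ into a lattice of half-open hypercubes of side $\Delta$, called \emph{cells}. Paths $a$ and $b$ \emph{meet} at $t_k$ if $Z^a_{t_k}$ and $Z^b_{t_k}$ lie in the same cell. For $\varphi\in\R^M$, let $(\Pi_k\varphi)(a)$ be the mean of $\varphi$ over all paths in the cell of $Z^a_{t_k}$. The matrix $\Pi_k$ is stochastic and is an orthogonal projection. The scheme is
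\begin{equation}\label{scheme}
\tilde v_{i,N}=0,\qquad\tilde v_{i,k}(a)=\max_j\big\{\delta\bar f_j(S^a_{t_k},t_k)-c_{i,j}(t_k)+(\Pi_k\tilde v_{j,k+1})(a)\big\}.
\end{equation}
All paths start at $Z_0$, so the output $\tilde v_i:=\tilde v_{i,0}(a)$ does not depend on $a$.

\begin{remark}
This is the recursion of \cite[Section 5.5]{LNO15}, with two simplifications. The Gaussian process $Z$ is sampled exactly rather than by an Euler scheme. It is also not projected onto a bounded domain, since only occupied cells enter \eqref{scheme}. All our results concern this version.
\end{remark}

\begin{definition}
The scheme is \emph{consistent} along a sequence of parameters if $\|\tilde v_i-v_i\|\to0$ for every admissible problem and every $i$.
\end{definition}

\subsection{A random walk on the sample}\label{sec:walk}
Given $\Z$, let $(I_0,\dots,I_N)$ have the law $M^{-1}\prod_{k<N}\Pi_k(a_k,a_{k+1})$. Put
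\[
I(t)=I_{k(t)},\qquad\tilde S_t=S_t^{I(t)},\qquad\G_k=\Z\vee\sigma(I_0,\dots,I_k).
\]
Conditionally on $\Z$, \eqref{scheme} is the Bellman equation for choosing $\G_k$-measurable modes $\mu_k$ so as to maximize the expectation of
\begin{equation}\label{walkproblem}
\sum_{k<N}\big(\delta\bar f_{\mu_k}(\tilde S_{t_k},t_k)-c_{\mu_{k-1},\mu_k}(t_k)\big),\qquad\mu_{-1}=i .
\end{equation}
Each $I_k$ is uniform and independent of $\Z$. In particular $\tilde S_t$ has the same law as $S_t$.

Since $\Pi_k$ is symmetric, the walk can be generated from independent uniform variables in two ways. Going forwards, we draw $I_{k+1}$ from $\Pi_k(I_k,\cdot)$. Then $I(t)$ is predictable for the filtration of the $B^a$ enlarged by the uniform variables, and
\[
d\tilde B_t=\sum_a1_{\{I(t)=a\}}\,dB^a_t
\]
defines a Brownian motion. Going backwards, we draw $I_k$ from $\Pi_k(I_{k+1},\cdot)$. Then $I(t)$ depends only on the uniform variables and on the sample at dates $t_k\ge t$, so it may be used in backward It\^o integrals against the processes $\hat B^a$ of Lemma \ref{lem:reverse}.

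Write $\xi_l^a=S^a_{t_{l+1}}-S^a_{t_l}$. For $k\le n$ we have $\tilde S_{t_n}=\tilde S_{t_k}+\M_{k,n}+R_{k,n}$, where
\begin{equation}\label{decomp}
\M_{k,n}=\sum_{l=k}^{n-1}\xi_l^{I_{l+1}}=\int_{t_k}^{t_n}\rho_u\,d\tilde B_u,\qquad
R_{k,n}=\sum_{l=k}^{n-1}\big(S_{t_l}^{I_{l+1}}-S_{t_l}^{I_l}\big).
\end{equation}
Thus \eqref{walkproblem} differs from the true problem in two respects. The jumps between paths add the noise $R$. Moreover, the manager knows $\Z$, and so has some foresight of $\M$.

\section{Convergence analysis}

\begin{theorem}\label{main}
Assume \eqref{H}, and let $\delta\to0$ and $\Delta\to0$. The scheme \eqref{scheme} is consistent if and only if \eqref{A} and \eqref{B} hold. If \eqref{A} fails, there is an admissible problem with $\liminf\E\tilde v_1<v_1$. If \eqref{B} fails, there is an admissible problem with $\limsup\E\tilde v_1>v_1$.
\end{theorem}

Steps 1--3 below prove sufficiency: \eqref{A} removes the extra noise and \eqref{B} removes the foresight. Steps 4--6 prove necessity.

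\subsection{Preliminary lemmas}
Two paths that meet do so at about $1+\omega(\Delta)/\delta$ dates. The following lemmas turn this into bounds on the number of different paths that a given path meets. Since $D\ge N_2+1$, we have $\Delta^D/\omega(\Delta)\to0$. In particular, \eqref{B} implies $M\to\infty$.

\begin{lemma}\label{lem:lonely}
If $\lambda/(\delta+\omega(\Delta))$ is bounded, then with probability at least $c$ path $1$ meets no other path at any date in $[T/4,T]$.
\end{lemma}
\begin{proof}
Let $p$ be the probability that two independent paths $Z^1,Z^2$ meet in $[T/4,T]$. Continue the paths and the grid beyond $T$. Let $L$ count the $t_l\in[T/4,T+1]$ with $|Z^1_{t_l}-Z^2_{t_l}|\le K_0\Delta$, where $K_0$ is a large constant. The densities on this interval are bounded, so $\delta\,\E L\le K\Delta^D$.

Now apply the Markov property at the first meeting in $[T/4,T]$. The difference of two independent copies of $\Xi_{t,u}$ has the law of $\sqrt2\,\Xi_{t,u}$. Hence Lemma \ref{lem:small}(ii) and \eqref{integrals} give
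\[
\delta\,\E L\ge cp\,\delta\sum_{0\le n\delta\le\Delta^{2/3}}\phi(n\delta)\ge cp\max\Big\{\delta,\int_0^{\Delta^{2/3}}\phi\Big\}\ge cp\,(\delta+\omega(\Delta)).
\]
It follows that $p\to0$ and that $Mp$ is bounded. Given path $1$, the other paths meet it independently. By Jensen's inequality, the probability that none does is at least $(1-p)^{M-1}\ge c$.
\end{proof}

\begin{lemma}\label{lem:many}
Assume \eqref{B}, and fix an interval $J\subset(0,T)$ of positive length. The number of different paths that path $1$ meets at dates in $J$ tends to infinity in probability.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:rank} we may shrink $J$ so that Lemma \ref{lem:small}(i) applies and $J$ has length at most $u_0$. Let $L$ be the number of dates in $J$ at which paths $1$ and $2$ meet. Fix $K_0$. On the event $\{\sup_J|Z^1|\le K_0\}$ we have $\delta\,\E[L|Z^1]\ge c\Delta^D$, since the density of $Z^2_t$ is bounded below on compact sets, uniformly in $t\in J$. On the other hand, the Markov property of $Z^2$ at the first meeting gives
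\[
\delta\,\E[L|Z^1]\le\P(L>0|Z^1)\Big(\delta+K\int_0^1\bar\phi\Big)\le K\,\P(L>0|Z^1)\,(\delta+\omega(\Delta)).
\]
Given $Z^1$, the number of paths met is binomial. On the above event its mean is at least $c(M-1)\Delta^D/(\delta+\omega(\Delta))$, which tends to infinity. Finally let $K_0\to\infty$.
\end{proof}

\subsection{Step 1: Controlling the jumps}

\begin{proposition}\label{prop:jumps}
Fix $r>0$ and let $k(r)\le k\le n\le N$. Then $\|R_{k,n}\|^2\le K\Delta^2/\delta$. If $\lambda$ is smaller than a constant depending on $r$, then also $\|R_{k,n}\|^2\le K\lambda$. In particular, \eqref{A} implies $\|R_{k,n}\|\to0$ uniformly in these $k,n$.
\end{proposition}
\begin{proof}
Let $\eta_l(a)=S^a_{t_l}-(\Pi_lS_{t_l})(a)$. Then $|\eta_l|\le K\Delta$ and $\Pi_l\eta_l=0$, and
\[
R_{k,n}=\sum_l\eta_l(I_{l+1})-\sum_l\eta_l(I_l).
\]
Given $\Z$, the first sum consists of martingale differences for the forward walk, and the second of martingale differences for the backward walk. This proves the first bound.

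For the second bound we modify the positions of nearby paths so that they coincide. Choose $\Delta'=K\Delta$ so that $|S^a_{t_l}-S^b_{t_l}|\le\Delta'$ whenever $a$ and $b$ meet at $t_l$. For $\mathbf x=(x^1,\dots,x^M)\in(\R^D)^M$, let $\ell_{ab}$ be the least $\ell\ge0$ such that $x^a$ and $x^b$ are joined by a chain of points of $\mathbf x$ with steps of length at most $\ell$. Define
\[
w_{ab}=\min\{1,(2-\ell_{ab}/\Delta')^+\},\qquad\chi^a(\mathbf x)=\frac{\sum_bw_{ab}(x^b-x^a)}{\sum_bw_{ab}} .
\]
If $|x^a-x^{a'}|\le\Delta'$, then $\max(\ell_{ab},\Delta')=\max(\ell_{a'b},\Delta')$ for all $b$. Hence $w_{ab}=w_{a'b}$, and so $x^a+\chi^a=x^{a'}+\chi^{a'}$. With $\mathbf S=(S^1,\dots,S^M)$, this gives
\begin{equation}\label{telescope}
R_{k,n}=\chi^{I_k}(\mathbf S_{t_k})-\chi^{I_n}(\mathbf S_{t_n})+\Sigma,\qquad
\Sigma=\sum_{l=k}^{n-1}\big(\chi^{I_{l+1}}(\mathbf S_{t_{l+1}})-\chi^{I_{l+1}}(\mathbf S_{t_l})\big).
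\end{equation}

Call $\{b:\ell_{ab}\le2\Delta'\}$ the cluster of $a$, and let $L_a$ be its size. Near $\mathbf x$, the function $\chi^a$ depends only on the points of the cluster, and it vanishes if $L_a=1$. The cluster has diameter at most $2\Delta'L_a$, each $\ell_{ab}$ is $1$-Lipschitz in each point, and $\sum_bw_{ab}\ge1$. The quotient rule therefore gives $|\nabla_b\chi^a|\le KL_a^2$ almost everywhere. Thus $\chi^a$ is bounded and Lipschitz, and
\begin{equation}\label{gradient}
|\chi^a|+\sum_b|\nabla_b\chi^a|\,(1+|x^b|)\le KL_a^4\,1_{\{L_a\ge2\}}\,(1+|x^a|).
\end{equation}

Take $\mathbf x=\mathbf S_t$ with $t\in[r,T]$, so that the points are independent with bounded density. If $L_1\ge j+1$, there is a tree on $x^1$ and $j$ other points whose edges have length at most $2\Delta'$. Counting labelled trees, we get
\[
\P(L_1\ge j+1|S^1_t)\le\binom{M-1}{j}(j+1)^{j-1}(K\Delta^D)^j\le(K\lambda)^j,\qquad j\ge1.
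\]
For small $\lambda$, the right-hand side of \eqref{gradient} therefore has mean square at most $K\lambda$. The same holds with $a=I(t)$, since $I(t)$ is independent of $\Z$. This bounds the first two terms in \eqref{telescope}.

It remains to bound $\Sigma$. For a smooth $\chi$ with bounded derivatives, apply It\^o's formula forwards and, using Lemma \ref{lem:reverse}, backwards. When the two formulas are subtracted the second-order terms cancel, and we obtain
\[
2\big(\chi(\mathbf S_{t_{l+1}})-\chi(\mathbf S_{t_l})\big)=\sum_b\int_{t_l}^{t_{l+1}}\nabla_b\chi(\mathbf S_u)\rho_u\big(dB^b_u+\overleftarrow d\hat B^b_u+\rho_u^*\Gamma_u^{-1}S^b_u\,du\big),
\]
where $\overleftarrow d$ denotes the backward It\^o integral. Apply this to mollifications of the $\chi^a$, take $a=I_{l+1}$ and sum over $l$. By Subsection \ref{sec:walk}, the It\^o isometry applies to both stochastic integrals. Hence
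\[
\|\Sigma\|^2\le K\int_r^T\E\Big(\sum_b|\nabla_b\chi^{I(u)}(\mathbf S_u)|\,(1+|S^b_u|)\Big)^2du
\]
for the mollified functions. With $M$ and $N$ fixed, we remove the mollification by dominated convergence, since the gradients converge boundedly almost everywhere and $\mathbf S_u$ has a density. By \eqref{gradient}, $\|\Sigma\|^2\le K\lambda$.
\end{proof}

\subsection{Step 2: Controlling the foresight}

\begin{proposition}\label{prop:foresight}
Assume \eqref{B}, fix $r\in(0,T)$ and let $k=k(r)$. Uniformly in $k\le n\le N$ and in Lipschitz functions $g:\R^D\to\R$,
\[
\big\|\E[g(\tilde S_{t_k}+\M_{k,n})|\G_k]-P_{k,n}g(\tilde S_{t_k})\big\|\le\Lip(g)\cdot o(1).
\]
In particular, $\|\E[\M_{k,n}|\G_k]\|\to0$ uniformly in $n$.
\end{proposition}
\begin{proof}
We may assume that $g$ is smooth and $\Lip(g)\le1$. By It\^o's formula,
\[
g(\tilde S_{t_k}+\M_{k,n})-P_{k,n}g(\tilde S_{t_k})=\int_{t_k}^{t_n}H_u\cdot d\tilde B_u,
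\]
where $H$ is predictable and $|H|\le K$. Let $I'$ agree with $I$ up to index $k$ and then continue independently on the same sample, and let $H',\tilde B'$ be the corresponding processes. For $l\ge k$ put $p_l(a)=\P(I_l=a|\G_k)$, and let $|p_l|$ be the Euclidean norm of this vector. Given $\G_k$, the two stochastic integrals are independent and identically distributed. Hence the square of the norm in the statement equals
\begin{align*}
\E\Big[\int H\cdot d\tilde B\int H'\cdot d\tilde B'\Big]&=\E\int_{t_k}^{t_n}H_u\cdot H'_u\,1_{\{I(u)=I'(u)\}}\,du\\
&\le K\delta\sum_{l=k+1}^N\E|p_l|^2 .
\end{align*}
Since $p_{l+1}=\Pi_lp_l$, we have $|p_l|^2-|p_{l+1}|^2=|p_l-\Pi_lp_l|^2$. In particular $|p_l|^2$ decreases from $1$. It therefore suffices to prove, for each small fixed $\varepsilon>0$, that
\begin{equation}\label{spread}
\P\big(|p_{k(r+\varepsilon)}|^2\ge\varepsilon\big)\to0 .
\end{equation}

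Let $L=\lceil2/\varepsilon\rceil$. Divide $[r,r+\varepsilon)$ into a fixed number, larger than $8L^2/\varepsilon^2$, of equal half-open intervals. Call a path \emph{bad} for an interval if it meets fewer than $L$ other paths there. If $t_l$ is the first date of the interval, then by Lemma \ref{lem:many}
\[
\E\sum_{a\text{ bad}}p_l(a)=\P(I_l\text{ is bad})=\P(1\text{ is bad})\to0 .
\]
So with probability tending to one, no bad path has mass $\varepsilon$ or more at the first date of its interval. We show that $|p_{k(r+\varepsilon)}|^2<\varepsilon$ on this event.

Suppose not, and consider one interval. Order the masses at its first date as $p_{(1)}\ge p_{(2)}\ge\cdots$. Then $p_{(1)}\ge|p_l|^2\ge\varepsilon$ and $p_{(L+1)}\le\varepsilon/2$. Hence $p_{(j)}-p_{(j+1)}\ge\varepsilon/(2L)$ for some $j\le L$. Let $E$ be the set of the $j$ heaviest paths. The heaviest path is not bad, so during the interval it meets a path outside $E$.

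Consider the first date in the interval at which some path in $E$ meets some path outside $E$. Before this date all averaging takes place within $E$ or within its complement. Thus the masses on $E$ are still at least $p_{(j)}$, and the others are still at most $p_{(j+1)}$. At this date two masses differing by at least $\varepsilon/(2L)$ are replaced by a common value, so the squared norm drops by at least $\varepsilon^2/(8L^2)$. This happens in every interval, and the total drop exceeds $1$. This contradiction proves \eqref{spread}.
\end{proof}

\subsection{Step 3: Convergence of the value}

\begin{proposition}\label{prop:sufficient}
If \eqref{A} and \eqref{B} hold, the scheme is consistent.
\end{proposition}
\begin{proof}
For a $\Z$-measurable $\varphi\in\R^M$ let $\|\varphi\|_M^2=M^{-1}\sum_a\E\varphi(a)^2$. This equals $\E\varphi(I_k)^2$ for every $k$. The matrix $\Pi_{k,n}=\Pi_k\cdots\Pi_{n-1}$ is a contraction for this norm. Write $g(S_t)$ for the vector $(g(S_t^a))_a$, so that $(\Pi_{k,n}g(S_{t_n}))(I_k)=\E[g(\tilde S_{t_n})|\G_k]$. For fixed $r\in(0,T)$ and $k=k(r)$, Propositions \ref{prop:jumps} and \ref{prop:foresight} give
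\begin{equation}\label{linear}
\|\Pi_{k,n}g(S_{t_n})-(P_{k,n}g)(S_{t_k})\|_M\le\Lip(g)\cdot o(1),
\end{equation}
uniformly in $n\ge k$ and $g$. This also holds for $r=0$, because $\Pi_{0,n}$ is the mean over all paths when $n\ge1$, and $M\to\infty$.

Fix an integer $L$ and put $k_p=k(pT/L)$ for $0\le p\le L$. We restrict switching to the dates $t_{k_p}$, $p<L$. In \eqref{value}, and in \eqref{walkproblem} given $\Z$, a strategy that is at least as good as never switching has an expected number of switches at most $2T\|f\|_\infty/\nu$. Postpone each switch to the first permitted date at or after it, merge simultaneous switches, and discard those that reach $T$. The payoffs are bounded, and the costs are Lipschitz and satisfy the triangle inequality. Hence the loss is at most $K(1/L+\delta)$ per switch, and the restriction changes both values by at most $K(1/L+\delta)$, with $K$ independent of $L$.

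In the restricted version of \eqref{value}, replacing the integral of $\bar f$ by its Riemann sum changes the value by $o(1)$. The resulting value is $w_{i,0}(0)$, where $w_{i,L}=0$ and
\[
w_{i,p}=\max_j\Big\{-c_{i,j}(t_{k_p})+\delta\sum_{l=k_p}^{k_{p+1}-1}P_{k_p,l}\bar f_j(\cdot,t_l)+P_{k_p,k_{p+1}}w_{j,p+1}\Big\}.
\]
These functions are Lipschitz, uniformly in $N$. The restricted version of \eqref{walkproblem} has values $\tilde w_{i,p}\in\R^M$, given by the same recursion on the sample with $\Pi$ in place of $P$. Put $e_p=\max_i\|\tilde w_{i,p}-w_{i,p}(S_{t_{k_p}})\|_M$. Then $e_L=0$, and \eqref{linear} gives $e_p\le d\,(e_{p+1}+o(1))$. Hence $e_0\to0$, and $\limsup\|\tilde v_i-v_i\|\le K/L$. Now let $L\to\infty$.
\end{proof}

\subsection{Step 4: A family of test problems}
Both counterexamples ask the manager to predict $S$ over a time interval. Let $s=T/2$ and $0<h\le T/4$, and put $\W=\{n:s\le t_n\le s+h\}$. For $r\in[T/4,s]$, the least prediction errors at time $r$, for the true process and for the walk, are
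\[
\Lambda(r)=\int_s^{s+h}\tr(\Gamma_t-\Gamma_r)\,dt,\qquad
\tilde\Lambda(r)=\min_\zeta\ \delta\sum_{n\in\W}\|\tilde S_{t_n}-\zeta\|^2,
\]
where $\zeta$ ranges over $\G_{k(r)}$-measurable vectors. The best predictors are $S_r$ and
\[
\zeta_r=\E\Big[\frac1{|\W|}\sum_{n\in\W}\tilde S_{t_n}\Big|\G_{k(r)}\Big],
\]
respectively. For every $\G_{k(r)}$-measurable $\zeta$,
\begin{equation}\label{pyth}
\delta\sum_{n\in\W}\|\tilde S_{t_n}-\zeta\|^2=\tilde\Lambda(r)+\delta|\W|\,\|\zeta-\zeta_r\|^2,
\end{equation}
and the analogous identity holds for the true process.

\begin{lemma}\label{lem:test}
For every $h$ as above, $r\in[T/4,s)$ and $\eta>0$, there is an admissible problem such that, for all large $N$ and all $\Delta,M$,
\[
\Lambda(s)-\tilde\Lambda(r)-4\eta\ \le\ \E\tilde v_1-v_1\ \le\ \Lambda(r)-\tilde\Lambda(s)+4\eta .
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the fourth moments of $S_r$ and $\zeta_r$ are at most $\sup_{t\le T}\E|S_t|^4$. We can therefore choose points $z_1,\dots,z_d\in\R^D$, independent of $\delta,\Delta,M$, such that the mean squared distance from $S_r$, and from $\zeta_r$, to the nearest of them is at most $\eta/T$. Let
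\[
g_j(x,y,t)=\E|e^{-At}(X_t-m_t,0)|^2-|e^{-At}(x,y)-Z_0-z_j|^2 .
\]
This function is smooth, and $\E[g_j(X_t,Y_t,t)|\F^Y_t]=-|S_t-z_j|^2$. We obtain $f_j\in C^{2,1}_b$ by multiplying $g_j$ by a smooth cutoff in $(x,y)$ and by a smooth approximation of $1_{[s,s+h]}(t)$. We choose these so that the piecewise continuous function
\[
t\mapsto\E\max_j\big|\bar f_j(S_t,t)+1_{[s,s+h]}(t)|S_t-z_j|^2\big|
\]
has integral less than $\eta$. For large $N$ its Riemann sums are also less than $\eta$. Since $\tilde S_t$ has the law of $S_t$, replacing $\bar f_j$ by the quadratic payoff changes the expected reward of any strategy by less than $\eta$, both in \eqref{value} and in \eqref{walkproblem}.

For $i\ne j$ let $c_{i,j}$ be one and the same smooth function of time. We take it to be at least $\eta$ everywhere, equal to $\eta$ on $[0,(r+s)/2]$, and larger than $2T\|f\|_\infty$ on $[s,T]$. The resulting problem is admissible.

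Deleting all switches made at or after time $s$ never lowers the reward. So we may assume that the mode on $[s,s+h]$ is chosen before $s$, and this gives
\[
v_1\le-\Lambda(s)+\eta,\qquad\E\tilde v_1\le-\tilde\Lambda(s)+\eta .
\]
Conversely, switch at most once, at time $r$ or $t_{k(r)}$, to the mode whose point $z_j$ is nearest to the best predictor. By \eqref{pyth},
\[
v_1\ge-\Lambda(r)-3\eta,\qquad\E\tilde v_1\ge-\tilde\Lambda(r)-3\eta .
\]
The lemma follows from these four inequalities.
\end{proof}

\subsection{Step 5: Too few meetings}

\begin{proposition}\label{prop:few}
Suppose that $\lambda/(\delta+\omega(\Delta))$ is bounded, and let $h=T/4$. There is $\gamma>0$ such that $\limsup\tilde\Lambda(r)\le\Lambda(r)-\gamma$ for every $r\in[T/4,s)$.
\end{proposition}
\begin{proof}
Let $k=k(r)$. The hypothesis implies $\lambda\to0$, so \eqref{A} holds. By Proposition \ref{prop:jumps} and \eqref{decomp},
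\[
\delta\sum_{n\in\W}\|\tilde S_{t_n}-\tilde S_{t_k}\|^2\to\Lambda(r).
\]
In view of \eqref{pyth}, it suffices to bound $\|\zeta_r-\tilde S_{t_k}\|$ below by a constant independent of $r$.

Call a path \emph{isolated} if it meets no other path in $[T/4,T]$. On the $\G_k$-measurable event that $I_k$ is isolated, the walk stays on that path. Hence
\[
\|\zeta_r-\tilde S_{t_k}\|^2\ge\E\big[|V|^2\,1_{\{1\text{ is isolated}\}}\big],\qquad V=\frac1{|\W|}\sum_{n\in\W}(S^1_{t_n}-S^1_{t_k}).
\]
The vector $V$ is a Wiener integral of $\rho$ times a weight that is at least $1/3$ on $[s+h/4,s+h/2]$. It is therefore centred Gaussian with variance bounded below, and so $\P(|V|\le\varepsilon)\le K\varepsilon$, uniformly in $r$. By Lemma \ref{lem:lonely}, the last expectation is at least $\varepsilon^2(c-K\varepsilon)$. We conclude by fixing a small $\varepsilon$.
\end{proof}

\subsection{Step 6: Too many jumps}

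\begin{proposition}\label{prop:many}
Suppose that $\lambda$ and $\Delta^2/\delta$ are bounded away from zero. Then there is $h\in(0,T/4]$ such that $\liminf\tilde\Lambda(s)>\Lambda(s)$.
\end{proposition}
\begin{proof}
Let $k=k(s)$, $\zeta=\zeta_s$ and $e_n=\|\tilde S_{t_n}-\zeta\|$ for $n\in\W$. In this proof the constants $c,K$ do not depend on $h$. By \eqref{decomp},
\begin{equation}\label{expand}
\begin{split}
e_n^2={}&\tr(\Gamma_{t_n}-\Gamma_{t_k})+\|\tilde S_{t_k}+R_{k,n}-\zeta\|^2\\
&+2\E[\M_{k,n}\cdot(\tilde S_{t_n}-\M_{k,n})]-2\E[\M_{k,n}\cdot\zeta].
\end{split}
\end{equation}
The hypothesis implies \eqref{B}, so the last term tends to zero uniformly in $n$ by Proposition \ref{prop:foresight}. We estimate the second and third terms.

\emph{The second term.} Let the \emph{label} of path $a$ at step $l$ be the pair of cells containing $Z^a_{t_l}$ and $Z^a_{t_{l+1}}$. Let $\bar\xi^a_l$ be the mean of $\xi_l^b$ over the paths $b$ having the same label as $a$. We claim that, for $t_l\in[T/2,3T/4]$,
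\begin{equation}\label{onestep}
\|\xi^1_l-\bar\xi^1_l\|^2\ge c\delta .
\end{equation}
Given all the labels, the increments of the paths sharing a label are independent and identically distributed. If there are $j$ of them, the mean squared deviation of one from their mean is $1-1/j$ times their variance. Let $\Omega_Q$ be the event that path $1$ has label $(Q,Q)$. Keeping only these labels, and only $j\ge2$, we get
\[
\|\xi^1_l-\bar\xi^1_l\|^2\ge\frac12\sum_Q\big(1-(1-\P(\Omega_Q))^{M-1}\big)\min_{x\in\R^D}\E\big[|\xi_l^1-x|^2\,1_{\Omega_Q}\big].
\]

Let $Q$ be a cell inside the unit ball, and let $Q'$ be the concentric hypercube of side $\Delta/2$. We have
\[
Z^1_{t_{l+1}}-Z^1_{t_l}=(e^{A\delta}-\mathrm{Id})Z^1_{t_l}+e^{At_{l+1}}\xi_l^1
\]
and $\Delta\ge c\sqrt\delta$. Hence, for a small fixed $\varepsilon$, the event $\Omega_Q$ contains $\{Z^1_{t_l}\in Q',\ |\xi^1_l|\le\varepsilon\sqrt\delta\}$. The vector $\xi^1_l/\sqrt\delta$ is independent of $Z^1_{t_l}$. It is centred Gaussian, with covariance in a fixed compact set of nonzero matrices. It follows that $\P(\Omega_Q)\ge c\Delta^D$ and, by the symmetry of $\xi_l^1$, that for every $x$
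\[
\E\big[|\xi_l^1-x|^2\,1_{\Omega_Q}\big]\ge\P(Z^1_{t_l}\in Q')\,\E\big[|\xi^1_l|^2\,1_{\{|\xi^1_l|\le\varepsilon\sqrt\delta\}}\big]\ge c\Delta^D\delta .
\]
There are at least $c\Delta^{-D}$ such cells, and $(M-1)\Delta^D\ge c$. This proves \eqref{onestep}.

Now consider the steps $l=k,k+2,k+4,\dots$ with $l\le n-2$. Condition on $\Z$ and on all positions of the walk except the corresponding $I_{l+1}$. This fixes $\zeta$ and $\tilde S_{t_n}$. The omitted positions are conditionally independent, and the law of $I_{l+1}$ is proportional to $\Pi_l(I_l,\cdot)\Pi_{l+1}(\cdot,I_{l+2})$. It is thus uniform on the set of paths having one particular label at step $l$. Since
\[
\tilde S_{t_k}+R_{k,n}-\zeta=\tilde S_{t_n}-\zeta-\sum_{l=k}^{n-1}\xi_l^{I_{l+1}},
\]
the conditional variance of this vector is the sum of the conditional variances of the $\xi_l^{I_{l+1}}$ over the chosen steps. Each of these has expectation $\|\xi_l^{I_{l+1}}-\bar\xi_l^{I_{l+1}}\|^2=\|\xi^1_l-\bar\xi^1_l\|^2$. By \eqref{onestep},
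\begin{equation}\label{second}
\|\tilde S_{t_k}+R_{k,n}-\zeta\|^2\ge c\,(t_n-t_k-\delta).
\end{equation}

\emph{The third term.} Generate the walk backwards. By Lemma \ref{lem:reverse},
\[
\M_{k,n}-\int_{t_k}^{t_n}\rho_u\rho_u^*\Gamma_u^{-1}\tilde S_u\,du
\]
is a backward It\^o integral over $[t_k,t_n]$, and so it is orthogonal to $\tilde S_{t_n}$. Moreover, $\tilde S_u\sim\mathcal N(0,\Gamma_u)$ gives $\E[\tilde S_u\cdot\rho_u\rho_u^*\Gamma_u^{-1}\tilde S_u]=\tr(\rho_u\rho_u^*)$, and the integral of this over $[t_k,t_n]$ is $\|\M_{k,n}\|^2$. Therefore
\[
\E[\M_{k,n}\cdot(\tilde S_{t_n}-\M_{k,n})]=\int_{t_k}^{t_n}\E\big[(\tilde S_{t_n}-\tilde S_u)\cdot\rho_u\rho_u^*\Gamma_u^{-1}\tilde S_u\big]\,du .
\]
For $u\in(t_{l-1},t_l]$ we have $\|\tilde S_{t_n}-\tilde S_u\|\le e_n+e_l+K\sqrt\delta$. Hence
\begin{equation}\label{third}
\big|\E[\M_{k,n}\cdot(\tilde S_{t_n}-\M_{k,n})]\big|\le K\delta\sum_{l\in\W}(e_n+e_l)+K\sqrt\delta .
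\end{equation}

Insert \eqref{second} and \eqref{third} into \eqref{expand}, multiply by $\delta$ and sum over $n\in\W$. Since $\delta|\W|\to h$, the Cauchy--Schwarz inequality gives
\[
\tilde\Lambda(s)\ge\Lambda(s)+ch^2-Kh^{3/2}\tilde\Lambda(s)^{1/2}-o(1).
\]
Suppose that $\liminf\tilde\Lambda(s)\le\Lambda(s)$. Since $\Lambda(s)\le Kh^2$, we then obtain $ch^2\le Kh^{5/2}$. This is false for small $h$.
\end{proof}

\subsection{The final proof of Theorem \ref{main}}
Sufficiency is Proposition \ref{prop:sufficient}.

If \eqref{A} fails, Proposition \ref{prop:many} applies along a subsequence. It gives $h$ and $\gamma>0$ with $\liminf\tilde\Lambda(s)\ge\Lambda(s)+\gamma$. Since $\Lambda$ is continuous, we can choose $r<s$ and $\eta>0$ such that
\begin{equation}\label{choice}
\Lambda(r)-\Lambda(s)+4\eta\le\gamma/2 .
\end{equation}
For the problem of Lemma \ref{lem:test} we then have $\limsup(\E\tilde v_1-v_1)\le-\gamma/2$ along the subsequence.

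If \eqref{B} fails, Proposition \ref{prop:few} applies along a subsequence. With its $h$ and $\gamma$, choose $r$ and $\eta$ as in \eqref{choice}. For the problem of Lemma \ref{lem:test} we then have $\liminf(\E\tilde v_1-v_1)\ge\gamma/2$ along the subsequence. \qed

\section{An example}
\noindent
Let $N_1=N_2=1$ and $CG\ne0$. This covers the dynamics $F=0$, $C=G=1$, $\theta_0=0$ used in \cite[Section 7]{LNO15}. We write $x\ll y$ for $x/y\to0$. Lemma \ref{lem:rank} and Theorem \ref{main} give the following.

\begin{corollary}
In the scalar model with $CG\ne0$, let $N\to\infty$ and $\Delta\to0$. The scheme \eqref{scheme} is consistent if and only if
\[
\max\{(MN)^{-1/2},\,M^{-3/2}\}\ \ll\ \Delta\ \ll\ \max\{M^{-1/2},\,N^{-1/2}\}.
\]
\end{corollary}

The table compares this with \eqref{old} for three choices of $\Delta$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
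\hline
Side length & Consistent if and only if & Conditions \eqref{old}\\ \hline
$\Delta=N^{-3/2}$ & $M\gg N^2$ & $M\gg N^5$\\ \hline
$\Delta=N^{-3/5}$ & $M\gg N^{2/5}$ & never satisfied\\ \hline
$\Delta=N^{-1/2}$ & $N^{1/3}\ll M\ll N$ & never satisfied\\ \hline
\end{tabular}
\end{center}

In the last row the scheme is consistent with $M=\lceil\sqrt N\rceil$ paths, but not with $M=N$ paths or any larger number. In the last two rows the lower threshold is $\Delta^{-2/3}$, and it comes from the filter. The process $m_t-G\theta_tY_t$ has no Brownian part, so two paths that meet remain within a distance of order $\Delta$ in this direction for a time of order $\Delta^{2/3}$. During that time they meet repeatedly. As a result, a path that meets others at many dates may still meet few different paths.

\section{Summary and future research}
\noindent
For Kalman--Bucy models with constant coefficients satisfying \eqref{H}, we have determined exactly when the scheme \eqref{scheme} converges for all admissible problems as $\delta,\Delta\to0$. If a path meets too few other paths, the scheme gives the manager foresight and overestimates the value of some problem. If paths are exchanged too often across large cells, it adds noise and underestimates the value of some problem.

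The theorem concerns the value at the initial point and gives no rate. When most cells are empty, the scheme does not by itself provide a switching rule away from the sample. It would be of interest to find the sharp rate inside the range \eqref{A}--\eqref{B} and to construct such a rule. We have also not treated Euler-discretized paths, state-dependent switching costs or non-linear filters.

\end{document}
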